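# Asymptotically Sharp RIP Thresholds and the Optimal Weight for the L1-L2 Variant of Tubal Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Subtracting a weighted Frobenius norm from the Tubal Nuclear Norm (TNN) is meant to improve tensor recovery. However, the known guarantee under the multi-rank Restricted Isometry Property (RIP) only worsens as the weight $\alpha$ grows. For every $\alpha\ge0$, we prove that global minimizers are stable below an explicit RIP threshold, which depends on the ratio $\rho$ of the two norms of the true tensor. Let the total multi-rank $R$ and the excess RIP order $s$ grow proportionally. The threshold is then sharp if the first Fourier slice has rank $o(R)$, and also, at a lower RIP order, if $s\ge R$ and $\alpha\le\rho/2$. For $s>R/2+1$ we determine the best weight. In the two regimes just named, no regularizer built from the two norms has a larger limiting threshold than this weight gives. We also show that the previously stated error constant is incorrect, and replace it by one of optimal order for $\alpha\le1$ away from the threshold.

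## 1 Introduction

Recovering a tensor from few linear measurements requires a low-dimensional model. The tensor Singular Value Decomposition (t-SVD) [Kilmer *et al.*, 2013] supplies one through the ranks of the Fourier slices. Its convex surrogate, TNN, has guarantees for Gaussian designs [Lu *et al.*, 2018] and under a tensor RIP [Zhang *et al.*, 2020]. For matrices of rank $R$, the sharp condition for the nuclear norm is $\delta_{tR}<\sqrt{(t-1)/t}$ when $t\ge4/3$ [Cai and Zhang, 2014]. For sparse vectors, $l_p$ penalties can exceed this bound [Wen *et al.*, 2015].

The $l_1-l_2$ metric has been analyzed under RIP for vectors [Yin *et al.*, 2015; Ge *et al.*, 2021] and matrices [Ma *et al.*, 2017; Li and Zhang, 2023]. For noiseless vectors it succeeds under the null space property of $l_1$ [Tran and Webster, 2019], and an exact null space condition is known [Bi and Tang, 2022]. [Wang *et al.*, 2020] introduced the weighted tensor version and stated a recovery theorem for it. However, to our knowledge, none of the RIP bounds in these works exceeds the convex one.

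We define a new threshold in §3. In §4 we show that it guarantees stable recovery, optimize it over $\alpha$, and give matching counterexamples. For a rank-$R$ matrix with equal nonzero singular values and $\alpha=\sqrt R/2$, the condition becomes
$$\delta_{2R}<\frac{7R-8}{9R-8}.$$
This exceeds $1/\sqrt2$ for $R\ge4$, and its limit $7/9$ is optimal. Proofs are in §5.

## 2 Notations and Preliminaries on t-SVD

The *slices* of $\mathcal T\in\mathbb R^{d_1\times d_2\times d_3}$ are the frontal slices of $\mathrm{fft}(\mathcal T,[],3)/\sqrt{d_3}$. This scaling preserves the Frobenius norm. Slices are real or come in conjugate pairs, and the first is real. Constructions below use real SVDs in real slices and conjugate SVDs in paired slices, so they produce real tensors.

Table 1: Main notations

| Notation | Description |
|---|---|
| $\sigma_{ji}(\mathcal T)$ | $i$th largest singular value of slice $j$, padded with zeros |
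| $\sigma(\mathcal T)$ | vector of all $\sigma_{ji}(\mathcal T)$ |
| $\mathbf r$, $R$ | multi-rank (slice ranks) of the true tensor, and $R=\sum_jr_j$ |
| $\mathbf s$ | $(s,\dots,s)$ for an integer $s$ |
| $\Vert\cdot\Vert$ | Euclidean or Frobenius norm |

**Definition 1** (tm-RIP [Wang *et al.*, 2020]). *For a linear operator $\mathfrak X$, $\delta_{\mathbf n}$ is the least $\delta$ such that $(1-\delta)\|\mathcal T\|^2\le\|\mathfrak X(\mathcal T)\|^2\le(1+\delta)\|\mathcal T\|^2$ for all $\mathcal T$ of multi-rank at most $\mathbf n$.*

We use two classical facts [Bhatia, 1997].

* **Weyl.** If $\mathrm{rank}\,B\le r$, then $\sigma_{r+i}(A-B)\le\sigma_i(A)$.
* **Mirsky.** For every finite set $I$, $\sum_{i\in I}|\sigma_i(A)-\sigma_i(B)|\le\sum_{i\le|I|}\sigma_i(A-B)$.

Weak majorization of nonnegative vectors implies the corresponding inequality of Euclidean norms. In particular, $\|\sigma(A)-\sigma(B)\|\le\|A-B\|$.

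## 3 The Model For Tensor Recovery

### 3.1 The Estimator

Let $\mathcal L^*\ne0$ and $\mathbf y=\mathfrak X(\mathcal L^*)+\boldsymbol\xi$ with $\|\boldsymbol\xi\|\le\tau$. Put $f(z)=\|z\|_1-\alpha\|z\|$. The metric of [Wang *et al.*, 2020] is $\|\mathcal T\|_{\alpha,\circledast-\mathrm F}=f(\sigma(\mathcal T))/\sqrt{d_3}$, and their estimator is
$$\hat{\mathcal L}\in\operatorname*{argmin}_{\mathcal L}\|\mathcal L\|_{\alpha,\circledast-\mathrm F}\quad\text{s.t.}\quad\|\mathbf y-\mathfrak X(\mathcal L)\|\le\tau.\tag{1}$$
With $\alpha<\sqrt s$, their Theorem 2 assumes
$$\Phi:=1-\delta_{2\mathbf r+\mathbf s}-\gamma_0(\delta_{2\mathbf r+\mathbf s}+\delta_{2\mathbf s})>0,\qquad\gamma_0:=\frac{\sqrt{4R+2\alpha^2d_3}}{\sqrt s-\alpha},\tag{2}$$
and states the error bound $2\tau\sqrt{1+\delta_{2\mathbf r+\mathbf s}}/\Phi$.

### 3.2 The Proposed Threshold

**Definition 2.** *Let $\rho=\|\sigma(\mathcal L^*)\|_1/\|\mathcal L^*\|\in[1,\sqrt R]$ and $c=\sqrt{1-\rho^2/R}$. For $u,v\ge0$ put*
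$$G=(\rho-\alpha)u+\alpha\sqrt{1+v^2},\qquad D=u^2-2cuv+v^2.$$
*For $t>0$ define*
$$\Lambda_\alpha(t)=\max_{u,v\ge0,\ G\ge\sqrt t}\frac{1-t/G^2}{1+D},\qquad\Delta_\alpha(t)=\frac{1-\Lambda_\alpha(t)}{1+\Lambda_\alpha(t)}.\tag{3}$$

Since $c<1$, the maximum is attained and lies in $(0,1)$. The threshold $\Delta_\alpha(t)$ is nondecreasing in $t$ and depends only on $t/R$, $\alpha/\sqrt R$ and $\rho/\sqrt R$. Note that
$$D=\rho^2u^2/R+(v-cu)^2.\tag{4}$$
For $\alpha=0$ the maximizer has $v=cu$ and $G^2=t+\sqrt{t^2+tR}$. This gives the convex value $\Delta_0(t)=\sqrt{t/(t+R)}$.

## 4 Statistical Analysis

**Theorem 1** (Stable recovery). *Let $\alpha\ge0$, $s\ge2$ and $\Delta=\Delta_\alpha(s-1)$. Let $\mathbf n=2\mathbf r+\mathbf s$; if $s\ge\max\{R,\alpha^2\}$, one may instead take $\mathbf n=\mathbf r+\mathbf s$. If $\delta_{\mathbf n}\le\delta<\Delta$, then every feasible $\hat{\mathcal L}$ whose objective is at most that of $\mathcal L^*$ obeys*
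$$\|\hat{\mathcal L}-\mathcal L^*\|\le2\tau\sqrt{\frac1{1+\delta}+\frac{2\delta}{(\Delta-\delta)^2}}.\tag{5}$$

These tensors form a nonempty compact set, so minimizers in Model (1) exist and obey (5). Next we choose the weight.

**Theorem 2** (The best weight). *(i) For all $\alpha\ge0$ and $t>0$,*
$$\Delta_\alpha(t)\ge\frac{4t-K}{4t+K},\qquad K:=R-\frac{2\alpha(\rho-\alpha)}{1+c}.$$
*(ii) Let $t>R/2$, and let $w\in[0,1]$ maximize*
$$\frac{(1-w^2)\big(1-t(1-w^2)/\rho^2\big)}{2(1-cw)}.\tag{6}$$
*Then $c<w<1$, and $\Delta_\alpha(t)$ is maximized over $\alpha\ge0$ at*
$$\alpha_{\rm opt}(t)=\rho\,\frac{1-c/w}{2-cw-c/w}\in(0,\rho/2].$$
*Moreover, $\Lambda_{\alpha_{\rm opt}}(t)$ is the maximum of (6), and $\Delta_{\alpha_{\rm opt}}(t)>\Delta_0(t)$.*

**Remark 1.** For equal nonzero singular values, (ii) gives $\alpha_{\rm opt}=\sqrt R/2$ and the threshold $(8t-R)/(8t+R)$. Taking $d_3=1$ and $s=R$ gives the example in §1. Part (i) needs only a lower bound $\rho_0\le\rho$: the weight $\alpha=\rho_0/2$ gives $K\le\frac R2\big(1+\sqrt{1-\rho_0^2/R}\big)$.

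To state sharpness, fix $\bar s>0$, $\bar\alpha\ge0$ and $\bar\rho\in(0,1]$. Take any sequence of multi-ranks with $r_1\ge1$ and $R\to\infty$, where $d_3$ may vary. Put
$$s=\lceil\bar sR\rceil+1,\qquad\alpha=\bar\alpha\sqrt R,\qquad\rho=\bar\rho\sqrt R.$$
Then $\bar\Delta:=\Delta_\alpha(\bar sR)$ does not depend on $R$. Consider two regimes:

* **(a)** $\mathbf n=2\mathbf r+\mathbf s$ and $r_1/R\to0$;
* **(b)** $\mathbf n=\mathbf r+\mathbf s$, $\bar s\ge1$ and $\bar\alpha\le\bar\rho/2$.

Regime (a) includes equal slice ranks with $d_3\to\infty$, and regime (b) includes matrices. In both, $\delta_{\mathbf n}<\bar\Delta$ suffices by Theorem 1.

**Theorem 3** (Sharpness). *Assume (a) or (b), and fix $\delta\in(\bar\Delta,1)$. For all large $R$ and sufficiently large $d_1,d_2$, there are a tensor $\mathcal L^*$ with multi-rank $\mathbf r$ and ratio $\rho$, an operator with $\delta_{\mathbf n}\le\delta$, and a tensor $\mathcal L'\neq\mathcal L^*$ such that $\mathfrak X(\mathcal L')=\mathfrak X(\mathcal L^*)$ and $\mathcal L'$ has a strictly smaller objective.*

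*If $\bar s>1/2$ and $\alpha=\alpha_{\rm opt}(\bar sR)$, one can instead require $\mathcal L'$ to have the same TNN and the same Frobenius norm as $\mathcal L^*$.*

**Remark 2.** The second statement rules out a larger limiting threshold for *every* regularizer that is a function of the two norms. This includes their ratio [Zheng *et al.*, 2025] and the tensor analogue of the difference of squares in [Yu and Huang, 2026].

For $\alpha\le1$ there are also bounds that do not involve $\rho$.

**Theorem 4** (Small weights). *Let $0\le\alpha\le1$, $s\ge2$ and $R_\alpha=R-\alpha(2-\alpha)$. Let $(\mathbf n,R')$ be $(2\mathbf r+\mathbf s,R_\alpha)$ or $(\mathbf r+\mathbf s,R)$. The conclusion of Theorem 1 holds whenever $\delta_{\mathbf n}\le\delta<\Delta$, where*
$$\Delta=\frac1{\sqrt{1+\gamma^2}},\qquad\gamma=\max\Big\{\sqrt{R'/s},\ \frac{\sqrt R-\alpha}{\sqrt s-\alpha}\Big\}.$$
*If $R\ge2$ and $\sqrt s\ge R/(\sqrt R-1)$, the first choice gives $\delta_{2\mathbf r+\mathbf s}<\sqrt{s/(s+R_\alpha)}$, and no larger bound depending only on $(R,s,\alpha)$ is valid.*

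**Remark 3.** For $d_3=1$ and $s\ge R$, the second choice gives the full Cai–Zhang bound for every spectrum, with noise.

Finally, we compare with the theorem of [Wang *et al.*, 2020].

**Proposition 1.** *Let $s\ge2$ and $\alpha<\sqrt s$.*

*(i) Condition (2) implies the hypothesis on $\delta_{2\mathbf r+\mathbf s}$ in Theorem 4 if $\alpha\le1$, and that in Theorem 1 if $\alpha>1$.*

*(ii) Let $\alpha\le1$, and let $m$ be an integer with $s<m\le R/64$. There is an instance with $d_3=2$, $\tau=1$, $\delta_{2\mathbf r+\mathbf s}\le s/m$ and $\delta_{2\mathbf s}\le2s/m$ in which every minimizer has error at least $\sqrt{R/m}/32-1$.*

**Remark 4.** Take $s=4$ and $m=\lceil100\sqrt R\rceil$ in (ii). Then $\Phi>1/2$, so the bound stated after (2) is less than 5, while the error tends to infinity with $R$. That constant is therefore incorrect. For $\alpha\le1$ and $\delta\le\Delta/2$, Theorem 4 gives the error $O(\tau\sqrt{1+\delta R/s})$. Part (ii) with $\delta=s/m$ shows that this growth is necessary.

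## 5 Proofs

### 5.1 Three Lemmas

We begin with a splitting of vectors.

**Lemma 1.** *Let $b\ge0$ be nonincreasing with finite support, and let $0<\beta\le1$. There are $l\le s$ and $\theta\ge0$ such that $b_i\ge\theta$ for $i\le l$, $b_i\le\theta$ for $i>l$, and $T=\sum_{i>l}b_i$ satisfies*
$$(s-1+\beta)\theta\le l\theta+\beta T\le s\theta,\qquad l\theta+T\ge s\theta.\tag{7}$$

*Proof.* If $b$ has at most $s$ nonzero entries, take $l=s$ and $\theta=0$. Otherwise let
$$F(\theta)=\#\{i:b_i>\theta\}+\beta\sum_{b_i\le\theta}b_i/\theta.$$
This function is nonincreasing and right-continuous, with $F(0+)>s$ and $F(\infty)=0$. Take the least $\theta$ with $F(\theta)\le s$.

Move the entries equal to $\theta$ from the sum to the count, one at a time. Each move adds $1-\beta$, and moving all gives $F(\theta-)\ge s$. Stopping at the last value not exceeding $s$ proves the first part of (7). The second is trivial if $l=s$. Otherwise $\beta T\ge(s-1-l+\beta)\theta\ge\beta(s-l)\theta$. ∎

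The next lemma replaces two matrices, whose singular vectors may differ, by nonnegative vectors. It allows negative weights, which arise when $\alpha>1$.

**Lemma 2.** *Let $\mathrm{rank}\,X\le r$. Let $x,\hat x,h$ be the singular values of $X,\hat X,\hat X-X$, and put $b_i=h_{r+i}$. Let $\omega$ be nondecreasing and eventually positive. There are vectors $0\le a\le x$ and $b'\ge b$ with*
$$\|a\|^2+\|b'\|^2\le\|h\|^2,\qquad\langle\omega,x-a+b'\rangle\le\langle\omega,\hat x\rangle.$$
*If $\omega\ge0$, one can take $b'=b$ and $a_i\ge\min\{x_i,b_i\}$.*

*Proof.* Let $k_0$ be the number of negative weights. Weyl's inequality gives $b\le\hat x$.

If $k_0\ge r$, take $a=0$, with $b'_i=h_i$ for $i\le k_0$ and $b'_i=b_i$ otherwise. The partial sums of $x+h-\hat x$ are nonnegative by Mirsky's inequality. Summation by parts handles the negative weights, and $b\le\hat x$ handles the others.

Now let $k_0<r$. Put $e_i=|\hat x_i-x_i|$ for $i\le k_0$ and $e_i=x_i$ for $k_0<i\le r$. Write $e(I)=\sum_{i\in I}e_i$ and $\Sigma(n)=h_1+\dots+h_n$. For $k_0\le k\le r$, let $S_k=\{1,\dots,k_0\}\cup\{k+1,\dots,r\}$. We claim that
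$$e(I)-\Sigma(|I|)\le\sum_{i>k}(\hat x_i-b_i)\qquad\text{for }I\subseteq S_k.\tag{8}$$
Let $\hat X_k$ be the rank-$k$ truncated SVD of $\hat X$. The matrix $Y=\hat X_k-X$ has rank at most $r+k$. Mirsky's inequality, applied to $(\hat X_k,X)$ and to $(\hat X-X,Y)$, gives
$$e(I)\le\sum_{i\le|I|}\sigma_i(Y),\qquad\sum_{i\le|I|}(\sigma_i(Y)-h_i)+\sum_{i>r+k}h_i\le\sum_{i>k}\hat x_i.$$
Together these prove (8).

We now use the greedy procedure of [Edmonds, 1970]. Start with $g=0$ and visit the indices in the order $1,\dots,k_0,r,r-1,\dots,k_0+1$. Raise each $g_i$ as far as the constraints $g_i\le e_i$ and $g(I)\le\Sigma(|I|)$, for all $I$, permit. Mirsky's inequality gives $g_i=e_i$ for $i\le k_0$. Weak majorization gives $\|g\|^2\le\sum_{i\le r}h_i^2$.

Call $I$ *tight* if $g(I)=\Sigma(|I|)$. Since $\Sigma$ is concave, unions of tight sets are tight. If $g_i<e_i$, then $i$ belongs to a tight set of indices visited no later than $i$. Hence one tight set $I\subseteq S_k$ contains all such indices of $S_k$. By (8),
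$$\sum_{k<i\le r}(x_i-g_i)=e(I)-\Sigma(|I|)\le\sum_{i>k}(\hat x_i-b_i).\tag{9}$$

Set $(a_i,b'_i)=(0,\max\{b_i,g_i\})$ for $i\le k_0$, and $(a_i,b'_i)=(g_i,b_i)$ otherwise. The norm bound follows. The vector $x-a+b'-\hat x$ is nonnegative on $i\le k_0$. Its sum over $i>k$ is nonpositive for every $k\ge k_0$, by (9) and $b\le\hat x$. Summation by parts gives the weighted inequality.

Finally, if $i$ lies in a tight set $I$, then $g_i\ge\Sigma(|I|)-\Sigma(|I|-1)\ge h_r\ge b_i$. This proves the last assertion. ∎

We turn to tensors. Write $\mathcal H=\hat{\mathcal L}-\mathcal L^*$, $x=\sigma(\mathcal L^*)$, $\hat x=\sigma(\hat{\mathcal L})$ and $S=\operatorname{supp}x$. Then $\|\mathfrak X(\mathcal H)\|\le2\tau$ and $f(\hat x)\le f(x)$. There are two cases.

* **Case A:** $\mathbf n=2\mathbf r+\mathbf s$ and $\mathcal B=\hat{\mathcal L}$.
* **Case B:** $\mathbf n=\mathbf r+\mathbf s$ and $\mathcal B=\mathcal H$. Using the SVD of the error follows [Oymak *et al.*, 2011].

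In slice $j$, apply Lemma 1 to $b_{ji}=\sigma_{j,r_j+i}(\mathcal B)$ to obtain $l_j,\theta_j,T_j$. Let $\mathcal Q$ consist of the SVD terms of $\mathcal B$ beyond position $r_j+l_j$ in each slice. Put
$$P=\|\mathcal H\|^2-\|\mathcal Q\|^2,\qquad W=\beta^{-1}\sum_j\theta_jT_j.$$
Let $q$ have entries $\min\{b_{ji},\theta_j\}$, placed at $(j,r_j+i)$ in Case A and at $(j,i)$ in Case B.

**Lemma 3.** *If $s\ge2$, $\delta_{\mathbf n}\le\delta<\Delta\le1$ and $P\ge\Delta^2(P+W)$, then (5) holds.*

*Proof.* We realize the sparse representation of [Cai and Zhang, 2014] by pivotal sampling [Deville and Tillé, 1998]. Suppose two coefficients of slice $j$ of $\mathcal Q$ lie strictly between $0$ and $\theta_j/\beta$. Transfer a mean-zero random amount between them, so that both stay in this interval and one reaches an endpoint. Repeat until no such pair remains.

The result is $\mathcal Q+\mathcal Z$, where $\mathcal Z$ is a finite sum of martingale differences whose slices have rank at most 2. Hence
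$$\mathbb E\mathcal Z=0,\qquad\mathbb E\|\mathfrak X(\mathcal Z)\|^2\le(1+\delta)\mathbb E\|\mathcal Z\|^2.$$
By (7), slice $j$ of $\mathcal Q+\mathcal Z$ has rank at most $s-l_j$. Also $\|\mathcal Q+\mathcal Z\|^2\le W$, so $M^2:=\mathbb E\|\mathcal H+\mathcal Z\|^2\le P+W$.

Let $\mathcal P$ be the orthogonal projection of $\mathcal H$ onto the span of $\mathcal H-\mathcal Q$. Then $\|\mathcal P\|^2\ge P\ge\Delta^2M^2$. If $\mathcal P=0$, then $M=0$ and we are done.

Every combination of $\mathcal P$ and $\mathcal H+\mathcal Z$ has multi-rank at most $\mathbf n$. Polarizing the RIP and taking expectations gives
$$2\tau\sqrt{1+\delta}\,\|\mathcal P\|\ge\langle\mathfrak X(\mathcal H),\mathfrak X(\mathcal P)\rangle\ge\|\mathcal P\|^2-\delta\|\mathcal P\|M.$$
Thus $M\le2\tau\sqrt{1+\delta}/(\Delta-\delta)$. Moreover,
$$(1-\delta)M^2\le\mathbb E\|\mathfrak X(\mathcal H+\mathcal Z)\|^2\le4\tau^2+(1+\delta)(M^2-\|\mathcal H\|^2).$$
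So $(1+\delta)\|\mathcal H\|^2\le4\tau^2+2\delta M^2$, which gives (5). ∎

### 5.2 Proof of Theorem 1

Rescale so that $\|x\|=1$. Put $\Lambda=\Lambda_\alpha(s-1)$ and $\beta=\Delta/(1+\Delta)$, so that $\Lambda=1-2\beta$. The condition $P\ge\Delta^2(P+W)$ is equivalent to
$$\Lambda P\ge\beta\sum_j\theta_jT_j.\tag{10}$$
This is trivial if $\theta:=\max_j\theta_j=0$. Otherwise put $m=\|q\|_1/\theta$ and $Q=m\theta^2$. Then $m\ge s$ by (7), and $\|q\|^2\le Q$.

**Step 1: reduction to vectors.** In Case A let $p=\hat x$. In Case B apply Lemma 2 in every slice with $\omega=1-\alpha\hat x/\|\hat x\|$ (or $\omega=1$ if $\hat x=0$), and let $p=x-a+b'$. Then $f(p)\le\langle\omega,p\rangle\le f(\hat x)$. In both cases, $p\ge q$ and $f(p)\le f(x)$.

Define $z=p-q$ on $S$ and $z=\sqrt{p^2-q^2}$ off $S$, entrywise. Then
$$\|x-z\|^2\le P':=\|\mathcal H\|^2-\|q\|^2=P-\sum_jl_j\theta_j^2.\tag{11}$$
In Case A this follows from $\|x-\hat x\|\le\|\mathcal H\|$, since $q$ vanishes on $S$. In Case B it follows from the entrywise bound $(x-z)^2\le a^2+b'^2-q^2$.

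**Step 2: reduction to two variables.** Let $z_\parallel=\|z_S\|_1/\sqrt R$ be the component of $z$ along $\mathbf 1_S$, and let $z_\perp$ be the norm of its orthogonal part. The corresponding numbers for $x$ are $\bar\rho=\rho/\sqrt R$ and $c$. By (11),
$$(z_\parallel-\bar\rho)^2+(z_\perp-c)^2\le P'.\tag{12}$$

Put $\nu=0$ in Case A and $\nu=\sqrt{R/m}$ in Case B. The assumption on $s$ gives $\nu\le1$ and $\alpha\nu\le\sqrt R$. We have
$$\|p\|_1\ge\sqrt Rz_\parallel+\sqrt{mQ},\qquad\|p\|^2=\|z\|^2+2\langle z_S,q_S\rangle+\|q\|^2\le\|z\|^2+2\nu\sqrt Qz_\parallel+Q.$$
Therefore $f(p)\le f(x)$ implies
$$\sqrt{mQ}\le\rho-\alpha-\sqrt Rz_\parallel+\alpha\|V\|,\qquad V=(z_\parallel,z_\perp,0)+\sqrt Q\,(\nu,0,\sqrt{1-\nu^2}).\tag{13}$$
We claim that some $u,v\ge0$ satisfy $G\ge\sqrt m$ and $D\le P'/Q$.

If $z_\parallel\le\bar\rho$, put $\lambda=z_\parallel/\bar\rho$ and $\zeta=z_\perp-\lambda c$. Subtracting $\lambda(\bar\rho,c,0)$ from $V$ shows that $\|V\|\le\lambda+\sqrt{Q+\zeta^2}$. By (4), (12) and (13), the pair $(u,v)=(1-\lambda,|\zeta|)/\sqrt Q$ works.

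If $\eta:=z_\parallel-\bar\rho>0$, subtracting $(\bar\rho,c,0)$ shows that $\|V\|\le1+\sqrt{P'+Q}+\nu\eta$. Since $\alpha\nu\le\sqrt R$, (13) gives $\sqrt{mQ}\le\alpha\sqrt{P'+Q}$. The pair $(u,v)=(0,\sqrt{P'/Q})$ works.

**Step 3: summing over slices.** The claim and (3) give $1-(s-1)/m\le\Lambda(1+P'/Q)$. Hence
$$\Lambda P'\ge2\beta\theta\|q\|_1-(s-1)\theta^2\ge\sum_j\big[2\beta\theta_j(l_j\theta_j+T_j)-(s-1)\theta_j^2\big].$$
Adding $\Lambda\sum_jl_j\theta_j^2$ and using (7), we obtain
$$\Lambda P\ge\sum_j\theta_j\big[l_j\theta_j+2\beta T_j-(s-1)\theta_j\big]\ge\beta\sum_j\theta_jT_j.$$
This is (10), and Lemma 3 completes the proof. ∎

### 5.3 Proof of Theorem 2

Write $N=\sqrt{1+v^2}$.

(i) Since $v\le N$, we have $1+D\ge(N-cu)^2+(1-c^2)u^2$. Also $G=\alpha(N-cu)+(\rho-\alpha+\alpha c)u$. The Cauchy–Schwarz inequality gives
$$G^2\le\Big(\alpha^2+\frac{(\rho-\alpha+\alpha c)^2}{1-c^2}\Big)(1+D)=K(1+D).\tag{14}$$
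Thus $\Lambda_\alpha(t)\le\max_GK(1-t/G^2)/G^2=K/(4t)$.

(ii) Let $\Lambda_*$ be the maximum of (6). The function (6) vanishes at $1$ and is positive just below $1$. On $[0,c]$ and slightly beyond, $t(1-w^2)/\rho^2>1/2$, so the function is strictly increasing there wherever it is positive. Hence $c<w<1$, and $0<\alpha_{\rm opt}\le\rho/2$.

On the curve $u=N$ we have $G=\rho u$ for every $\alpha$, and the quotient in (3) equals (6) evaluated at $v/u$. Therefore $\Lambda_\alpha(t)\ge\Lambda_*$ for every $\alpha$. For $\alpha=0$ the inequality is strict, because replacing $v=wu$ by $cu$ decreases $D$.

Now let $\alpha=\alpha_{\rm opt}$ and $L(n)=c/w+(2-cw-c/w)n$. By convexity of the square, all $u,v\ge0$ satisfy
$$1+D=(1-cw)u^2+\Big(1-\frac cw\Big)N^2+\frac cw+\frac cw(v-wu)^2\ge L(G^2/\rho^2).$$
On the curve $u=N$, the gap in this inequality is $(c/w)(v-wu)^2$. It vanishes to second order at the interior maximizer $u^2=n_0:=1/(1-w^2)$. Hence the concave function
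$$\psi(n)=1-\frac t{\rho^2n}-\Lambda_*L(n)$$
satisfies $\psi(n_0)=\psi'(n_0)=0$. So $\psi\le0$, which gives $\Lambda_{\alpha_{\rm opt}}(t)\le\Lambda_*$. ∎

### 5.4 Proof of Theorem 3

Let $(u,v)$ attain $\Lambda=\Lambda_\alpha(\bar sR)$, and put $\bar G=G/\sqrt R>\sqrt{\bar s}$. These numbers can be fixed independently of $R$. Note that $\Lambda>(1-\delta)/(1+\delta)$. In regime (a), if $u=0$, increase it slightly while keeping the quotient in (3) above this value.

**A bound in regime (b).** We claim that $\bar\rho u\bar G\ge1$. The pair $(u,v)$ maximizes $1-\bar s/\bar G^2-\Lambda(1+D)$. In the direction $(1,c)$, the derivative of $D$ is $2\bar\rho^2u$, and that of $\bar G$ is at least $\bar\rho-\bar\alpha\ge\bar\rho/2$. Optimality therefore gives
$$\bar\rho u\bar G\ge\frac{\bar s}{2\Lambda\bar G^2}=\frac{\bar s(1+D)}{2(\bar G^2-\bar s)}\ge\frac{1+D}{2(\bar G^2-1)}.\tag{15}$$
If $\bar G^2\le2$, the claim follows from $1+D\ge\bar G^2$, which holds by (14) since $K\le R$.

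Suppose $\bar G^2>2$ and $\bar\rho u\bar G<1$. By (4), $\sqrt{1+v^2}\le cu+\sqrt{1+D}$, so $\bar G\le\bar\rho u+\frac12\sqrt{1+D}$. Hence $\sqrt{1+D}>2(\bar G-1/\bar G)$. The last term in (15) then exceeds 1, a contradiction.

**The tensors.** Let $e(n,\rho)\in\mathbb R^n$ be the nonnegative unit vector with $l_1$-norm $\rho$ whose first entry is largest and whose other entries are equal. If $n\to\infty$ and $\rho/\sqrt n\to\varrho>0$, its first entry tends to $\sqrt{1-\varrho^2}$ and its other entries are asymptotic to $\varrho/\sqrt n$.

All slices will be diagonal. Let $\mathcal L^*$ have the entries $u\,e(R,\rho)$ on the first $r_j$ positions of the slices, with the largest at the first position of slice 1. Let $m=\lceil(G-v)^2\rceil-1$. Let $\mathcal L'$ have the entry $v$ at that position, and $m$ entries $m^{-1/2}$ at unused positions of slice 1. Then
$$f(\sigma(\mathcal L'))=v+\sqrt m-\alpha\sqrt{1+v^2}<(\rho-\alpha)u=f(\sigma(\mathcal L^*)).$$

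For the second statement, take the maximizer with $u=\sqrt{1+v^2}$ from §5.3. Put $m=\lceil G^2\rceil$, and give $\mathcal L'$ the entries $u\,e(m+1,\rho)$, placed in the same way. Both norms of $\mathcal L'$ then equal those of $\mathcal L^*$. Its first entry tends to $v$, and its other entries are asymptotic to $m^{-1/2}$.

**The operator.** In either construction $m/R\to\bar G^2$, and $\mathcal H=\mathcal L'-\mathcal L^*$ satisfies $\|\mathcal H\|^2\to1+D$. Slice 1 of $\mathcal H$ has at least $m$ singular values of size at least $(1-o(1))m^{-1/2}$. In regime (b) it has at least $m+r_1-1$ of them, by the claim. In both regimes, the squared distance from $\mathcal H$ to the tensors of multi-rank at most $\mathbf n$ is therefore at least $1-\bar s/\bar G^2-o(1)$.

As in [Cai and Zhang, 2014], we use a scaled projection. Let $\mathfrak X$ be $\sqrt{1+\delta}$ times the orthogonal projection onto $\mathcal H^\perp$. For $\mathcal T\ne0$ of multi-rank at most $\mathbf n$ and large $R$,
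$$1+\delta\ge\frac{\|\mathfrak X(\mathcal T)\|^2}{\|\mathcal T\|^2}=(1+\delta)\min_\lambda\frac{\|\mathcal H-\lambda\mathcal T\|^2}{\|\mathcal H\|^2}\ge1-\delta.$$
Since $\mathfrak X(\mathcal H)=0$, the theorem follows. ∎

### 5.5 Proof of Theorem 4

**Sufficiency.** Take $\beta=1$ and $U=(s\sum_j\theta_j^2)^{1/2}$. By (7), $\|q\|_1\ge\sqrt s\,U$, $\|q\|\le U$ and $W\le U^2$.

In Case A put $a=(x-\hat x)_+$. In Case B take $a$ from Lemma 2 with the weights of §5.2, which are now nonnegative. Let $z=x-a$. Since $f$ is nondecreasing on nonnegative vectors when $\alpha\le1$, both cases give
$$f(z+q)\le f(z+a),\qquad\|a\|^2\le P,\qquad\langle z,q\rangle\le\langle z,a\rangle.$$

Suppose $z\ne0$. Put $\mu=\langle z,a-q\rangle/\|z\|\ge0$ and $\eta=\min\{\mu,\|a\|-\|q\|\}$. Then
$$\|z+a\|^2-\|z+q\|^2=2\mu\|z\|+\|a\|^2-\|q\|^2\ge\eta(\|z+a\|+\|z+q\|).$$
For $\eta\ge0$ this uses the triangle inequality. For $\eta<0$ it uses $\|z+a\|\ge\|a\|$ and $\|z+q\|\ge\|q\|$. Thus $\|q\|_1\le\|a\|_1-\alpha\eta$. If $z=0$, this holds with $\eta=\|a\|-\|q\|$.

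Consequently,
$$(\sqrt s-\alpha)U\le(\sqrt R-\alpha)\|a\|\qquad\text{or}\qquad\sqrt s\,U\le\|a\|_1-\alpha\mu.$$
The last expression is at most $\sqrt R\|a\|$. In Case A, $\langle z,q\rangle=0$, so it equals $\langle\mathbf 1_S-\alpha z/\|z\|,a\rangle$. This is at most $\sqrt{R_\alpha}\|a\|$ because $\|z\|_1\ge\|z\|$. Hence $W\le\gamma^2P$, and Lemma 3 applies.

If $\sqrt s\ge R/(\sqrt R-1)$, then $\sqrt{R_\alpha}\ge\sqrt R-\alpha/\sqrt R$ gives
$$\sqrt{R_\alpha}\,(1-\alpha/\sqrt s)\ge\sqrt R-\alpha\big(1/\sqrt R+\sqrt{R/s}\big)\ge\sqrt R-\alpha.$$
So $\gamma=\sqrt{R_\alpha/s}$ in Case A.

**Exactness.** Take $d_3=2$ and $\mathbf r=(0,R)$. Fix $\delta$ with $\sqrt{s/(s+R_\alpha)}<\delta<1$. Put $\epsilon=\sqrt{1-\delta^2}$ and $T=\epsilon\sqrt{sR_\alpha}/\delta<R_\alpha$. Let $a=(1-\alpha,1,\dots,1)\in\mathbb R^R$, so $\|a\|^2=R_\alpha$.

Let $\mathcal A$ have diagonal $a/\|a\|$ in slice 2, and let $\mathcal J$ have $m$ diagonal entries $s^{-1/2}$ in slice 1. For a tensor $\mathcal T$ write $\lambda=\langle\mathcal A,\mathcal T\rangle$ and $\eta=\langle\mathcal J,\mathcal T\rangle$. Define $\mathfrak X(\mathcal T)=(\epsilon\lambda+\delta\eta,\Pi\mathcal T)$, where $\Pi$ projects onto $\{\mathcal A,\mathcal J\}^\perp$. Then
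$$\|\mathfrak X(\mathcal T)\|^2-\|\mathcal T\|^2=\delta(-\delta\lambda^2+2\epsilon\lambda\eta+\delta\eta^2)-\frac sm\eta^2.$$
The quadratic form in parentheses has eigenvalues $\pm1$. If slice 1 of $\mathcal T$ has rank at most $s$, then $\lambda^2+\eta^2\le\|\mathcal T\|^2$. Hence $\delta_{2\mathbf r+\mathbf s}\le\delta+s/m$, and $m$ is arbitrary.

Let $\mathcal L^*$ have diagonal $a+(M,0,\dots,0)$ in slice 2. The tensor $\mathcal H=(T\sqrt s/m)\mathcal J-\|a\|\mathcal A$ lies in the kernel of $\mathfrak X$. As $M\to\infty$,
$$f(\sigma(\mathcal L^*+\mathcal H))-f(\sigma(\mathcal L^*))\to T-\|a\|_1+\alpha a_1=T-R_\alpha<0.$$
So recovery fails for large $M$. ∎

### 5.6 Proof of Proposition 1

(i) Condition (2) implies $\delta_{2\mathbf r+\mathbf s}<1/(1+\gamma_0)$. If $\alpha\le1$, then $\gamma\le\gamma_0$ and we are done.

Let $\alpha>1$, $t=s-1$ and $K_1=R+\alpha^2$. By (4),
$$G\le\alpha+\rho u+\alpha(v-cu)\le\alpha+\sqrt{K_1D}.$$
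Hence $G^2-t\le(G+\alpha)\sqrt{K_1D}+(\alpha^2-t)_+$. At a maximizer in (3), the bounds $G^2D+t\ge2G\sqrt{Dt}$ and $G\ge\sqrt t$ give
$$\frac1\Delta-1=\frac{2(G^2-t)}{G^2D+t}\le\frac{(\sqrt s+\alpha)\sqrt{K_1}+2(\alpha^2-t)_+}{t}.$$
Now $s-\alpha^2\le t$ and $(\alpha^2-t)_+(s-\alpha^2)\le1/4$. Therefore
$$(\sqrt s-\alpha)(1/\Delta-1)\le\sqrt{K_1}+1/4<\sqrt{2K_1},$$
and so $1/\Delta<1+\gamma_0$.

(ii) Let $\mathcal L^*$ have $R$ singular values $R^{-1/2}$ in slice 2, and let $\mathcal J$ have $m$ singular values $m^{-1/2}$ in slice 1. Put $\epsilon=8\sqrt{m/R}\le1$ and
$$\mathfrak X(\mathcal T)=\mathcal T-(1-\epsilon)\langle\mathcal J,\mathcal T\rangle\mathcal J,\qquad\mathbf y=\mathcal L^*+\mathcal J.$$
Then $\delta_{\mathbf n}\le n_1/m$ for every $\mathbf n$, and the feasible set is compact. Since $\mathcal J/\epsilon$ is feasible, every minimizer has $f(\hat x)\le\sqrt R/8$.

Put $\lambda=\langle\mathcal L^*,\hat{\mathcal L}\rangle$ and $\eta=\langle\mathcal J,\hat{\mathcal L}\rangle$. Feasibility gives $(1-\lambda)^2+(1-\epsilon\eta)^2\le1$, so $\lambda>1/4$ or $\epsilon\eta>1/4$. In the first case $\|\hat x\|_1>\sqrt R/4$, which forces $\|\hat x\|>\sqrt R/8$. In the second case $\|\hat x\|\ge\eta>\sqrt{R/m}/32$. Since $\|\mathcal L^*\|=1$, the claim follows. ∎

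## 6 Conclusion

We have given a tm-RIP threshold for the $l_1-\alpha l_2$ variant of TNN at every nonnegative weight, and proved it asymptotically sharp in regimes (a) and (b). In these regimes, when $\bar s>1/2$, the optimal weight strictly outperforms TNN, and no function of the two norms does better in the worst case over spectra with a given $\rho$. The guarantees apply to feasible points whose objective is at most that of the true tensor. We make no claim that ADMM or any other efficient method finds such a point.
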